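# Nearest neighbor estimators of a density function under arbitrary independent right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kaplan–Meier kernel estimator of a density whose bandwidth is the distance to the $k$th nearest uncensored observation. The kernel is a bounded density on $[-1,1]$, and $1<p<\infty$. For $k>p$ we bound the mean $L^p$ distance, on the whole line, between this estimator and a classical weighted nearest neighbor estimator. The bound is nonasymptotic and needs no smoothness, and its constant depends neither on $k$ nor on the lifetime and censoring laws. We also prove that (i) if $k\to\infty$, $k/n\to0$ and the density belongs to the Lorentz space $L^{p,1}$, then for every censoring law the estimator converges in mean $L^p$ norm to the identifiable part of the density, (ii) for kernels bounded away from zero near the origin, no weaker rearrangement invariant condition on the density suffices, (iii) no deterministic bandwidth sequence tending to zero has property (i), even for the uniform density.

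*AMS subject classifications.* Primary 62G07; secondary 62N02, 60E15.

*Key words and phrases.* Right censoring, Kaplan–Meier weights, nearest neighbor estimator, Lorentz space, convergence in the mean.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. lifetimes with distribution function $F$ and density $f$ on $[0,\infty)$. They are censored by an independent i.i.d. sample $Y_1,\dots,Y_n$ with values in $[0,\infty]$ and an arbitrary distribution function $G$. One observes
$$Z_i=\min(X_i,Y_i),\qquad \delta_i=[X_i\le Y_i],$$
where brackets denote indicators. Put $\bar F=1-F$, $\bar G=1-G$, $\bar H=\bar F\bar G$ and $\tau=\sup\{t:\bar H(t)>0\}$. We assume that $\pi=P(\delta_1=1)>0$. Nothing is observed beyond $\tau$, so the function to be estimated is $f_\tau=f1_{[0,\tau)}$.

The Kaplan–Meier (K-M) estimator $\hat F_n$ puts mass $w_i$ at $Z_i$. For the observation of rank $l$,
$$w_{(l)}=\frac{\delta_{(l)}}{n-l+1}\prod_{j<l}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}}
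=\frac{\delta_{(l)}}n\prod_{j<l}\Big(1+\frac1{n-j}\Big)^{1-\delta_{(j)}}.\tag{1.1}$$
Almost surely ties occur only among censored observations, and their order is immaterial. A censored largest observation receives no mass.

Throughout, $K$ is a bounded probability density vanishing outside $[-1,1]$. Földes, Rejtő and Winter (1981) studied
$$\hat f_n(x)=\frac1{h(n)}\sum_i w_iK\Big(\frac{x-Z_i}{h(n)}\Big)$$
with a deterministic bandwidth $h(n)$. Mielniczuk (1985) used instead the distance $R(x)$ from $x$ to its $k$th nearest uncensored observation, where $k=k(n)$:
$$f_n(x)=\sum_i w_iK_i(x),\qquad K_i(x)=\frac{\delta_i}{R(x)}K\Big(\frac{x-Z_i}{R(x)}\Big).\tag{1.2}$$
If $n_1=\sum\delta_i<k$, we set $R=\infty$ and $K_i=0$. The estimator with $k(n_1)$ in place of $k(n)$ is denoted by $f_n^*$.

Mielniczuk's Theorem 1 concerns a fixed point $x$ at which $f\bar G$ is positive and continuous and the density of $G$ is continuous. If $k/\log\log n\to\infty$ and $k/n\to0$, it gives
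$$f_n(x)-\frac1{n\bar G(x)}\sum_iK_i(x)=O(n^{-1/2}\log n)+O(k/n)\quad\text{a.s.}\tag{1.3}$$
He deduced that the asymptotic variance of $f_n(x)$ is free of the censoring. His Theorem 2 gives $E|f_n^*(x)-f(x)|\to0$ under further conditions, among them that $f$ is bounded and $k\log n/n\to0$.

For deterministic bandwidths, sharper representations and exact limit laws at fixed points or on compact subintervals of $[0,\tau)$ are due to Diehl and Stute (1988), Lo, Mack and Wang (1989), and Deheuvels and Einmahl (1996). Giné and Guillou (2001) obtained uniform rates on intervals that end at a high order statistic. Integrated errors of $\hat f_n$ were studied by Ghorai and Pattanaik (1990) and by Csörgő, Gombay and Horváth (1991). Schäfer (1985) proved a uniform consistency theorem for data-dependent bandwidths. For nearest neighbor estimators without censoring see Moore and Yackel (1976), Biau and Devroye (2015), and Zhao and Lai (2020). To our knowledge, no earlier result controls $f_n$ up to $\tau$ for all $G$. The obstacle is that the weights near $\tau$ can be far larger than $1/n$.

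We compare $f_n$ with the classical weighted estimator
$$\tilde f_n(x)=\frac1n\sum_{i:\,\delta_i=1}\frac{K_i(x)}{\bar G(Z_i)}.$$
Our main result, Theorem 1 in Section 2, states that for $1<p<k\le n$
$$E\|f_n-\tilde f_n\|_p\le C\|\varepsilon_nf_\tau\|_{p,1},\qquad \varepsilon_n=\min\{1,(n\bar H)^{-1/2}\},$$
with $C$ depending only on $p$ and $\sup K$. Unlike (1.3), this covers the whole line and finite samples, assumes no continuity, and has no term depending on $k$.

Section 3 recovers Mielniczuk's pointwise results for $f_n$ and $f_n^*$ in stronger form. For bounded $f$ it also gives a finite-sample, integrated form of the censoring-free variance. Section 4 proves statements (i)–(iii) of the abstract. The global results concern $f_n$; the estimator $f_n^*$ is treated only pointwise.

We fix $1<p<\infty$. Norms are taken over $\mathbb R$, $|A|$ is Lebesgue measure, $S(x,r)=[x-r,x+r]$, and $\infty\cdot0=0$. For $v\ge0$ with decreasing rearrangement $v^\downarrow$, the Lorentz norm is
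$$\|v\|_{p,1}=\int_0^\infty v^\downarrow(t)\,t^{1/p-1}dt=p\int_0^\infty|\{v>t\}|^{1/p}dt.\tag{1.4}$$
It is finite for every density that lies in $L^s$ for some $s>p$. Let $Mv(x)=\sup_{r>0}(2r)^{-1}\int_{S(x,r)}v$. We use the following standard inequalities (Bennett and Sharpley (1988)), with constants depending on $p$:
$$\|Mv\|_p\le C\|v\|_p,\qquad \|v\|_p\le C\|v\|_{p,1}\le C'\|v\|_\infty^{1-1/p}\|v\|_1^{1/p},\qquad \int v_1v_2\le\int_0^\infty v_1^\downarrow v_2^\downarrow.\tag{1.5}$$

## 2. A CLASSICAL ANALOGUE FOR $f_n$ ON THE WHOLE LINE

Put $u=f\bar G$ and $\psi=1/\bar G$, so that $\psi u=f_\tau$ a.e. Let $U(A)=\int_Au=P(Z_1\in A,\delta_1=1)$. For a quantity indexed by $i$, the symbols $E_y$ and $P_y$ mean conditioning on $Z_i=y$, $\delta_i=1$. Statements about them hold for $U$-almost every $y$.

For $\delta_i=1$ let $Q_i=nw_i\bar G(Z_i)$. The first lemma uses the inverse-probability form (1.1) of the weights (see Satten and Datta (2001)) and the martingale method of Gill (1980). The first-moment bound $E_yQ_i\le1$ goes back to Mauro (1985).

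**Lemma 1.** For every $q\ge1$ there is $C_q$, depending only on $q$, such that
$$(E_y|Q_i-1|^q)^{1/q}\le C_q\,\varepsilon_n(y).$$

**Proof.** We may assume that $n\ge2$, $i=1$, $q$ is an integer, $y<\tau$, and $G$ is continuous at $y$. Write $Y_j=G^{-1}(V_j)$ with $V_j$ uniform on $(0,1)$, and order tied censored observations by the $V_j$. For $0\le s\le s_0=G(y)$ put
$$N(s)=\#\{j\ge2:V_j\le\min(s,G(X_j))\},\qquad J(s)=\#\{j\ge2:\min(V_j,G(X_j))\ge s\}.$$
The jumps of $N$ correspond to the censored observations below $y$. At such a jump, $J$ is the number of observations ranked after the censored one in the full sample. Hence (1.1) gives
$$Q_1=(1-s_0)\prod_{s\le s_0}(1+1/J(s))^{\Delta N(s)}.$$

Given the $X_j$, the process $N$ has intensity $J(s)/(1-s)$. Let $\zeta=\max_{j\ge2}\min(V_j,G(X_j))$. For a positive integer $a$ put
$$L_a(s)=(1-s\wedge\zeta)^a\prod_{t\le s}(1+a/J(t))^{\Delta N(t)}.$$
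This process is bounded and satisfies
$$dL_a(s)=aL_a(s-)\frac{[J(s)>0]}{J(s)}\Big(dN(s)-\frac{J(s)}{1-s}\,ds\Big).$$
It is therefore a martingale with mean one. The values of $J$ at the jumps of $N$ are distinct positive integers. By Euler's product for the gamma function, all of whose factors here are at least one,
$$L_1^a\le L_a\prod_{l\ge1}\frac{(1+1/l)^a}{1+a/l}=a!\,L_a.$$
Doob's inequality now bounds each moment of $L^*=\sup_{s\le s_0}L_1(s)$ by a constant depending only on its order.

Let $J_0=\#\{j\ge2:Z_j>y\}$, which is binomial $(n-1,\bar H(y))$. At each jump of $N$ we have $J>J_0$. So the quadratic variation of $L_1-1$ on $[0,s_0]$ is at most
$$(L^*)^2\sum_{l>J_0}l^{-2}\le 2(L^*)^2/(J_0+1).$$
Always $0\le Q_1\le L_1(s_0)$, and $Q_1=L_1(s_0)$ if $J_0\ge1$. Thus $|Q_1-1|\le|L_1(s_0)-1|+[J_0=0]$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
$$E_y|Q_1-1|^q\le C_q'\{E(J_0+1)^{-q}\}^{1/2}.$$
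The last expectation is at most one. Summing the binomial probabilities also gives
$$E(J_0+1)^{-q}\le q!\,E\frac1{(J_0+1)\cdots(J_0+q)}\le q!\,(n\bar H(y))^{-q}.\qquad\square$$

For $m>0$ let $r_m(y)=\inf\{r:U(S(y,r))\ge m\}$. Either $r_m\equiv\infty$, or $r_m$ is positive and 1-Lipschitz, tends to infinity as $|y|\to\infty$, and satisfies $U(S(y,r_m(y)))=m$.

The next lemma removes the dependence on $G$. A nondecreasing weight at $y$ is dominated by the weights in any window of comparable length lying further to the right. On each scale, only the rightmost windows escape this comparison.

**Lemma 2.** Let $\chi:\mathbb R\to[0,\infty]$ be nondecreasing, let $v=\chi u$, and suppose that $r=r_m$ is finite. There is a Borel set $D$ such that for all $t>0$
$$|\{y\notin D: m\chi(y)/r(y)>t\}|\le|\{Mv>t/4\}|,\tag{2.1}$$
$$|\{y\in D:r(y)<t\}|\le4t.\tag{2.2}$$

**Proof.** For each integer $s$ the set $\Sigma_s=\{2^s\le r<2^{s+1}\}$ is bounded. Put
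$$D_s=\{y\in\Sigma_s:|\Sigma_s\cap(y,\infty)|<2^{s+1}\},\qquad D=\bigcup_sD_s.$$
Then $|D_s|=\min(|\Sigma_s|,2^{s+1})$. Summing over $2^s<t$ gives (2.2).

Fix $s$ and let $\Gamma=\{y\in\Sigma_s:m\chi(y)>t2^s\}$. This set contains all points of $\Sigma_s$ at which $m\chi/r>t$, and we may suppose it nonempty. Both $\Gamma$ and $D_s$ are intersections of $\Sigma_s$ with right half-lines, so one contains the other. Hence
$$|\Gamma\setminus D_s|=(|\Gamma|-2^{s+1})_+\le|\Gamma\cap(\inf\Gamma+2^{s+1},\infty)|.$$
If $y$ belongs to the last set, then $S(y,r(y))$ lies to the right of some point of $\Gamma$. Thus $\chi>t2^s/m$ on this interval, and
$$Mv(y)\ge\frac1{2r(y)}\cdot\frac{t2^s}m\,U(S(y,r(y)))>\frac t4.$$
Therefore $|\Gamma\setminus D_s|\le|\Sigma_s\cap\{Mv>t/4\}|$. Summation over $s$ gives (2.1). $\square$

**Lemma 3.** Let $p<k\le n$, and let $\chi$ and $v$ be as in Lemma 2. Suppose that random variables $c_i\ge0$ satisfy $(E_yc_i^q)^{1/q}\le a_q\chi(y)/n$ for all $i$ and all $q\ge1$. Then:

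(i) $E\|\sum_ic_iK_i\|_p\le C\|v\|_{p,1}$.

(ii) If $v\le b$ a.e., then for every Borel set $A$
$$E\Big\|\sum_ic_i1_A(Z_i)K_i\Big\|_p\le Cb^{1-1/p}\Big(\int_Av\Big)^{1/p}.$$

The constants depend only on $p$, $\sup K$ and the numbers $a_q$.

**Proof.** Let $\rho$ be a positive 1-Lipschitz function. If $|x-y|\le\rho(x)$, then $\rho(x)\ge\max(|x-y|,\rho(y)/2)$. Consequently
$$\int\rho(x)^{-p}K\Big(\frac{x-y}{\rho(x)}\Big)^pdx\le C\rho(y)^{1-p}.\tag{2.3}$$
This applies to $R$ whenever $R$ is finite, so $\|K_i\|_p^p\le CR(Z_i)^{1-p}$.

For $j\ge0$ put
$$m_j=2^{-j}k/n,\qquad\rho_j=r_{m_j},\qquad\lambda_j=m_j\chi/\rho_j.$$
Let $D^j$ be the set of Lemma 2 for $m=m_j$. If $\rho_j\equiv\infty$, take $D^j=\emptyset$ and $\lambda_j=0$.

Given $Z_i=y$ and $\delta_i=1$, the event $R(Z_i)<\rho_j(y)$ requires $k-1$ other uncensored observations in a set of $U$-measure at most $m_j$. Its probability is at most
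$$\binom{n-1}{k-1}m_j^{k-1}\le(2e\,2^{-j})^{k-1}\le2^{-(j-3)(k-1)}.$$
Let $j_i$ be the least $j\ge0$ with $R(Z_i)\ge\rho_j(Z_i)$. It is a.s. finite. Since $k-1\ge\lfloor p\rfloor$, we have $P_y(j_i=j)\le2^{-(j-4)\lfloor p\rfloor}$. Fix $\beta$ with $p-1<\beta<\lfloor p\rfloor$. Hölder's inequality gives
$$E_y\big(c_i^a[j_i=j]\big)\le C2^{-j\beta}(\chi(y)/n)^a,\qquad a\in\{1,p\}.\tag{2.4}$$

We treat both assertions together, with $A=\mathbb R$ for (i). Divide the uncensored observations in $A$ into two classes. Put $i$ in $I_1$ if $Z_i\in D^{j_i}$, and in $I_2$ otherwise.

For the first class, the triangle inequality, (2.3) and (2.4) give
$$E\Big\|\sum_{I_1}c_iK_i\Big\|_p\le C\sum_j2^{-j\beta}\int_{A\cap D^j}v\rho_j^{1/p-1}\le C\|v1_A\|_{p,1}.\tag{2.5}$$
The last step uses the rearrangement inequality in (1.5). Indeed, by (2.2), the decreasing rearrangement of $1_{D^j}\rho_j^{1/p-1}$ is at most $(t/4)^{1/p-1}$.

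For the second class, note that at most $k+1$ of the numbers $K_i(x)$ are nonzero at any $x$. Hence
$$E\Big\|\sum_{I_2}c_iK_i\Big\|_p^p\le(2k)^{p-1}E\sum_{I_2}c_i^p\|K_i\|_p^p
\le C\sum_j2^{-j(\beta-p+1)}\int_{A\setminus D^j}v\lambda_j^{p-1}.\tag{2.6}$$
By Hölder's inequality and (2.1), each integral on the right is at most $\|v\|_p\|4Mv\|_p^{p-1}\le C\|v\|_{p,1}^p$. Together with (2.5) and Jensen's inequality, this proves (i).

If $v\le b$, then (2.1) shows that $\lambda_j\le4b$ a.e. outside $D^j$. The integrals in (2.6) are then at most $(4b)^{p-1}\int_Av$. Applying (1.5) to (2.5) completes the proof of (ii). $\square$

**Theorem 1.** Let $1<p<k\le n$. For every density $f$ and every censoring distribution $G$,
$$E\|f_n-\tilde f_n\|_p\le C\|\varepsilon_nf_\tau\|_{p,1},\tag{2.7}$$
$$E\|f_n\|_p\le C\|f_\tau\|_{p,1},\tag{2.8}$$
where $C$ depends only on $p$ and $\sup K$.

**Proof.** We have $|f_n-\tilde f_n|\le\sum_{\delta_i=1}c_iK_i$ with $c_i=|Q_i-1|\psi(Z_i)/n$. By Lemma 1, the hypothesis of Lemma 3 holds with $\chi=\varepsilon_n\psi$. This function is nondecreasing, and $\chi u=\varepsilon_nf_\tau$ a.e. So (2.7) follows from Lemma 3(i). For (2.8), take $c_i=w_i$ and $\chi=\psi$. $\square$

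## 3. PROPERTIES OF THE NEAREST NEIGHBOR ESTIMATORS

We recall the usual order statistic description of $R(x)$ at a fixed $x$ (Moore and Yackel (1976), Biau and Devroye (2015)). Assign the number $U(S(x,|Z_i-x|))$ to each uncensored observation, and an independent uniform number in $(\pi,1)$ to each censored one. These numbers form a uniform sample on $(0,1)$. Its $k$th order statistic $B$ has the beta $(k,n-k+1)$ law, and $R(x)=r_B(x)$ a.s.

Given $B=m<\pi$, the $k-1$ nearer uncensored observations are i.i.d. with density $u/m$ on $S(x,r_m(x))$. Since $P(B\le m)\le(enm/k)^k$, we also have
$$\frac k{nR(x)}\le2Mu(x)\frac k{nB},\qquad E\Big(\frac k{nB}\Big)^q\le C_q''\quad(k>q).\tag{3.1}$$

For a Borel function $\varphi\ge0$ put $u_n^\varphi=n^{-1}\sum_i\varphi(Z_i)K_i$, so that $\tilde f_n=u_n^\psi$. For bounded weights the classical argument applies.

**Lemma 4.** Let $\varphi$ be bounded, let $x$ be a Lebesgue point of $u$ and of $\varphi u$, and let $q\ge1$. For $k>q$,
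$$E\,u_n^\varphi(x)^q\le C\,(\sup\varphi\cdot Mu(x))^q,$$
with $C$ depending on $q$ and $\sup K$. If $k\to\infty$ and $k/n\to0$, then $E|u_n^\varphi(x)-\varphi(x)u(x)|^q\to0$.

**Proof.** The bound follows from (3.1), because $u_n^\varphi(x)\le2\sup\varphi\,\sup K\cdot k/(nR(x))$. Since it holds for every $q$, it remains to prove convergence in probability.

In probability, $nB/k\to1$ and $B\to0$. If $u(x)=0$, then for every $\eta>0$
$$B/R(x)\le\max\Big\{B/\eta,\ \sup_{r\le\eta}U(S(x,r))/r\Big\}.$$
Hence $k/(nR(x))\to0$, which settles this case.

If $u(x)>0$, then $R=R(x)\to0$. Given $B$, the contribution of the $k-1$ nearer observations has mean
$$\frac{k-1}{nB}\cdot\frac1R\int K\Big(\frac{x-y}R\Big)\varphi(y)u(y)\,dy\longrightarrow\varphi(x)u(x).$$
Its conditional variance is at most $Ck/(nR)^2=O_P(1/k)$. The $k$th neighbor contributes $O_P(1/k)$. $\square$

Part (i) of the next corollary is a routine consequence of known laws of the iterated logarithm. We include it for comparison with (1.3).

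**Corollary 1.** Let $x$ be a Lebesgue point of $f$ and a continuity point of $G$, with $f(x)\bar G(x)>0$. Let $k\to\infty$ and $k/n\to0$.

(i) If $k/\log\log n\to\infty$, then $f_n(x)-\tilde f_n(x)=O((\log\log n/n)^{1/2})$ a.s. If in addition $G$ is differentiable at $x$, then (1.3) holds with $(\log\log n)^{1/2}$ in place of $\log n$.

(ii) For every $q\ge1$, $E|f_n(x)-f(x)|^q\to0$. The same holds for $f_n^*$, provided $k(l)>q$ for all $l$.

**Proof of (i).** Choose $T>x$ with $\bar H(T)>0$, and put
$$\Delta_n=\max\{|Q_i-1|:\delta_i=1,\ Z_i\le T\},$$
with $\Delta_n=0$ if there is no such $i$. We have $nw_i=(1-\hat F_n(Z_i-))/\bar H_n(Z_i-)$, where $\bar H_n$ is the empirical survival function of the $Z_i$.

For continuous $F$ and arbitrary $G$, $\sup_{t\le T}|\hat F_n(t)-F(t)|=O((\log\log n/n)^{1/2})$ a.s. (Földes and Rejtő (1981), Giné and Guillou (1999)). The same rate holds for $\bar H_n-\bar H$, and hence for $\Delta_n$.

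When $k/\log\log n\to\infty$, uniform order statistics satisfy $nB/k\to1$ a.s. (Wellner (1978)). Thus $k/(nR(x))\to2u(x)$ a.s. It follows that $\tilde f_n(x)=O(1)$, and eventually $|f_n(x)-\tilde f_n(x)|\le\Delta_n\tilde f_n(x)$. If $G$ is differentiable at $x$, replacing $\bar G(Z_i)$ by $\bar G(x)$ changes $\tilde f_n(x)$ by $O(R(x))=O(k/n)$.

**Proof of (ii).** With $\varphi=\psi1_{[0,T]}$,
$$|f_n(x)-u_n^\varphi(x)|\le\Delta_nu_n^\varphi(x)+\frac{\sup K}{T-x}\,[R(x)>T-x].\tag{3.2}$$
By Lemma 1, $E\Delta_n^a\le nC_a^a(n\bar H(T))^{-a/2}\to0$ for all $a>2$. Also $R(x)\to0$ in probability. Lemma 4 and Hölder's inequality give the assertion for $f_n$.

Inequality (3.2) also holds with $k(n_1)$ neighbors. Given $n_1=l$, the uncensored observations are an i.i.d. sample from $u/\pi$. Apply Lemma 4 to this sample with an exponent $q'\in(q,\lfloor q\rfloor+1)$. Its moment bound holds for every $l$, and $n_1/n\to\pi$. Hence $u_n^\varphi(x)\to f(x)$ in $L^{q'}(P)$, and we conclude as before. $\square$

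**Remark 1.** Mielniczuk places the remaining K-M mass at the largest observation. Corollary 1 is unaffected by this. The extra atom is covered by the last term of (3.2) unless $\max Z_i\le T$. That event has exponentially small probability, while $1/R(x)$ has $L^{q'}(P)$ norm $O(n)$.

**Remark 2.** If $f_\tau\bar H^{-1/2}\in L^{p,1}$, the bound (2.7) is $O(n^{-1/2})$ uniformly in $k>p$. This order cannot be improved in general. Let $G$ be continuous, $k\to\infty$ and $k/n\to0$, and put $\sigma^2(x)=\int_0^x(\bar G^2\bar F)^{-1}dG$.

By (1.1), $Q_i=\bar G(Z_i)/(1-\hat G_n(Z_i-))$, where $\hat G_n$ is the K-M estimator of $G$. On $[0,T]$ with $T<\tau$, the process $n^{1/2}(\hat G_n-G)/\bar G$ converges weakly to a continuous centered Gaussian process with variance $\sigma^2$ (Breslow and Crowley (1974)). With Lemma 4, this gives $n^{1/2}(f_n(x)-\tilde f_n(x))\to N(0,f^2(x)\sigma^2(x))$ in law for a.e. $x$ with $u(x)>0$. Minkowski's inequality and Fatou's lemma then yield
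$$\liminf_n n^{1/2}E\|f_n-\tilde f_n\|_p\ge(2/\pi_0)^{1/2}\|f_\tau\sigma\|_p,$$
where $\pi_0=3.14\ldots$

We turn to the random error of $f_n$ about the smoothed density
$$f_n^\circ(x)=\frac1{R(x)}\int K\Big(\frac{x-y}{R(x)}\Big)f_\tau(y)\,dy.$$
Put $t_n=\inf\{t\ge0:nU((t,\infty))\le k\}$ and $e_n=\int_{t_n}^\tau f$. Thus $e_n$ is the mass of the final stretch, in which at most $k$ uncensored observations are expected. For every $G$, $e_n\to0$ when $k/n\to0$. If $\bar G(\tau-)>0$, then $e_n\le k/(n\bar G(\tau-))$.

**Corollary 2.** Let $f_\tau\le b$, $K(-1)=K(1)=0$ and $3\le k\le n$. For every $G$,
$$E\|f_n-f_n^\circ\|_2\le C\,b^{1/2}(k^{-1}+e_n)^{1/2},$$
where $C$ depends only on $\sup K$.

**Proof.** For $0\le y<t_n$ we have $n\bar H(y)\ge k$ and $\psi(y)k/n\le\int_{t_n}^\infty\psi u=e_n$. In particular $\varepsilon_nf_\tau\le k^{-1/2}f_\tau+f1_{[t_n,\tau)}$. By Theorem 1 and (1.5), we may therefore replace $f_n$ by $\tilde f_n$.

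Use the notation of the proof of Lemma 3 with $\chi=\psi$, and put
$$A_j=\{y\in[0,t_n):\lambda_j(y)>4b\},\qquad A=[t_n,\tau)\cup\bigcup_{j\ge0}A_j.$$
By (2.1), $A_j\subset D^j$ up to a null set. On $A_j$ we have $\rho_j<2^{-j}e_n/(4b)$, so (2.2) gives $|A_j|\le2^{-j}e_n/b$. Hence $\int_Af\le3e_n$.

By Lemma 3(ii), the observations in $A$ contribute to $\tilde f_n$ a function of mean $L^2$ norm at most $C(be_n)^{1/2}$. The contribution of $A$ to $f_n^\circ$ is at most $CM(f1_A)$, whose norm has the same bound.

Let $\varphi=\psi1_{[0,\tau)\setminus A}$, and define $s_n$ like $f_n^\circ$ with $\varphi u$ in place of $f_\tau$. It remains to show that $E\|u_n^\varphi-s_n\|_2^2\le Cb/k$. Both functions vanish if $n_1<k$. Given $B=m<\pi$, the variable $u_n^\varphi(x)$ has mean $(k-1)s_n(x)/(nm)$ and variance at most
$$V_m(x)=\frac k{n^2m}\int r_m(x)^{-2}K\Big(\frac{x-y}{r_m(x)}\Big)^2\varphi(y)f(y)\,dy.$$
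Let $j\ge0$ be least with $m_j\le m$. Then $\varphi/r_m\le4b/m_j$, so (2.3) gives
$$\int V_m(x)\,dx\le\frac{Ck}{n^2m}\int\frac{\varphi f}{r_m}\le\frac{Ckb}{(nm_j)^2}\le\frac{Cb}k\Big(1+\Big(\frac k{nm}\Big)^2\Big).$$
The law of $B$ does not depend on $x$. By Fubini's theorem and (3.1), the conditional variances contribute at most $Cb/k$.

Finally, $s_n\le CMf_\tau$, and the beta law gives $E((k-1)/(nB)-1)^2\le1/(k-2)$. The conditional means therefore contribute at most $C\|f_\tau\|_2^2/k\le Cb/k$. $\square$

## 4. GLOBAL CONVERGENCE IN THE MEAN OF $f_n$

**Theorem 2.** Let $1<p<\infty$, $k\to\infty$ and $k/n\to0$. Let $G$ be arbitrary. If $f_\tau\in L^{p,1}$, then
$$E\|f_n-f_\tau\|_p\to0.\tag{4.1}$$

**Proof.** Since $\varepsilon_n\downarrow0$ on $[0,\tau)$, dominated convergence in (1.4) gives $\|\varepsilon_nf_\tau\|_{p,1}\to0$. By Theorem 1 it is enough to treat $\tilde f_n$.

Fix $T<\tau$ and put $\varphi=\psi1_{[0,T]}$. Lemma 4 applies at almost every $x\in\mathbb R$, and $(Mu)^p$ is integrable. Dominated convergence gives
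$$E\|u_n^\varphi-\varphi u\|_p^p\to0.\tag{4.2}$$
Lemma 3(i), with the nondecreasing function $\chi=\psi1_{(T,\infty)}$, gives
$$E\|\tilde f_n-u_n^\varphi\|_p\le C\|f1_{(T,\tau)}\|_{p,1}.$$
By (1.5), $\|f_\tau-\varphi u\|_p$ has the same bound. This bound does not depend on $n$ and tends to zero as $T\uparrow\tau$. $\square$

Without censoring, the argument for (4.2) applies with $\varphi=1$, so $f\in L^p$ is enough. The next theorem shows that under censoring the Lorentz condition and the random bandwidth are both needed.

**Theorem 3.** Let $1<p<\infty$.

(i) Suppose that $K\ge c>0$ on $[-\kappa,\kappa]$ for some $\kappa\in(0,1]$, and that $2\le k(n)=o(n)$. Let $q\ge1$, and let $f_0$ be a density with
$$\int_0^1f_0^\downarrow(t)\,t^{-q(1-1/p)}dt=\infty.$$
Then there are a density $f$ with $f^\downarrow=f_0^\downarrow$ and an absolutely continuous $G$ such that
$$\limsup_nE\Big(\int_0^\tau f_n^p\Big)^{q/p}=\infty.$$

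(ii) Let $f$ be uniform on $[0,1]$ and let $h(n)\to0$. There is an absolutely continuous $G$ such that $\int_0^\tau\hat f_n^p\to\infty$ in probability along a subsequence.

**Proof of (i).** Put $\alpha=q(1-1/p)$. Choose $\tau\in(0,1)$ with $f_0^\downarrow(\tau)>0$ and $\int_0^\tau f_0^\downarrow\le1/2$. Choose $\tau=\theta_1>\theta_2>\cdots\downarrow0$ such that
$$\int_{\theta_{j+1}}^{\theta_j}f_0^\downarrow(t)\,t^{-\alpha}dt>j.$$
Set $y_j=\tau-\theta_j$. Define
$$f(y_j+s)=f_0^\downarrow(\theta_{j+1}+s)\quad(0\le s<y_{j+1}-y_j),\qquad f=f_0^\downarrow\ \text{ on }[\tau,\infty).$$
Then $f^\downarrow=f_0^\downarrow$, $f>0$ on $[0,\tau)$, and $\bar F(\tau)\ge1/2$. Since $s\le\theta_{j+1}+s$, there are $\eta_j\in(0,y_{j+1}-y_j)$ with
$$\int_{y_j+\eta_j}^{y_{j+1}}f(y)(y-y_j)^{-\alpha}dy\ge j.\tag{4.3}$$

Let $a=32C_2^2$, with $C_2$ from Lemma 1. Put $\bar G=\gamma_1=1$ on $[0,y_2]$ and $\bar G=0$ on $[\tau,\infty)$. For $j\ge2$, let $\bar G$ decrease linearly from $\gamma_{j-1}$ to $\gamma_j=a/n_j$ on $[y_j,y_j+\eta_j']$, and then stay constant up to $y_{j+1}$.

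The numbers $n_j$ and $\eta_j'$ are chosen inductively. The mass $U([y_j-\eta_j,y_j])$ is positive and is determined by the earlier steps. As $k(n)=o(n)$, we can take $n_j$ so large that $\gamma_j<\gamma_{j-1}/2$ and that, with probability at least $1-1/j$, a sample of size $n_j-1$ has at least $k(n_j)$ uncensored observations in $[y_j-\eta_j,y_j]$. We then take $0<\eta_j'\le\eta_j$ with $n_j\int_{y_j}^{y_j+\eta_j'}f\le1/j$. The resulting $G$ is absolutely continuous, and $\tau$ is the endpoint defined in Section 1.

For $n=n_j$, let $\Omega_i$ be the event that $\delta_i=1$, $Z_i\in[y_j+\eta_j,y_{j+1}]$, and the following hold:

(a) no other uncensored observation exceeds $y_j$;

(b) at least $k$ uncensored observations lie in $[y_j-\eta_j,y_j]$;

(c) $Q_i\ge1/2$.

Condition on $\delta_i=1$ and $Z_i=y$ in the stated interval. Then (a) fails with probability at most $n_jU((y_j,\tau))\le1/j+a\int_{y_j}^\tau f$, which tends to zero. Condition (b) fails with probability at most $1/j$. By Lemma 1, (c) fails with probability at most $4C_2^2/(n_j\bar H(y))\le1/4$. Thus $P_y(\Omega_i)\ge1/2$ for large $j$.

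On $\Omega_i$ we have $w_i\ge1/(2a)$. Put $d=Z_i-y_j\ge\eta_j$, and take $x\in[Z_i-\kappa d/2,Z_i]$. By (a) and $k\ge2$, we have $R(x)\ge d/2$. By (b), $R(x)\le2d$. Hence $f_n(x)\ge c/(4ad)$ for all such $x$, and
$$\Big(\int_0^\tau f_n^p\Big)^{q/p}\ge c'd^{-\alpha},$$
with $c'>0$ independent of $j$. The events $\Omega_i$ are disjoint by (a). So (4.3) gives, for large $j$,
$$E\Big(\int_0^\tau f_{n_j}^p\Big)^{q/p}\ge\frac{c'}2\,n_j\gamma_j\int_{y_j+\eta_j}^{y_{j+1}}f(y)(y-y_j)^{-\alpha}dy\ge\frac{c'a}2\,j.$$

**Proof of (ii).** Take $\tau=1/2$ and $y_j=1/2-2^{-j}$. Construct $\bar G$ in the same piecewise linear way, now with $\gamma_j=4^j/n_j$ and $\eta_j'=2^{-j-3}$ for $j\ge2$. Choose $n_j$ so large that
$$\gamma_j<\gamma_{j-1}/2,\qquad h(n_j)<2^{-j-3},\qquad h(n_j)^{1/p-1}\ge j4^j.$$
Let $W_j$ be the third quarter of $[y_j,y_{j+1}]$, which has length $2^{-j-3}$.

For $n=n_j$, the number of uncensored observations in $W_j$ is binomial with mean $4^j|W_j|\to\infty$. By Lemma 1, the expected number of them with $Q_i<1/2$ is at most $8C_2^2|W_j|\to0$. With probability tending to one, $W_j$ therefore contains an observation of weight at least $4^{-j}/2$. Its kernel is supported in $[0,\tau]$, and so
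$$\Big(\int_0^\tau\hat f_{n_j}^p\Big)^{1/p}\ge\tfrac12\,4^{-j}\|K\|_p\,h(n_j)^{1/p-1}\ge\tfrac12\,j\|K\|_p.\qquad\square$$

**Remark 3.** Let $K$ be as in Theorem 3(i), and let $k\to\infty$ and $k/n\to0$. Theorem 2 and Theorem 3(i) with $q=1$ give an exact criterion. Relation (4.1) holds for all $G$ and all densities equimeasurable with $f_0$ if and only if $f_0\in L^{p,1}$. (If $f_0\notin L^p$, the constructed $f_\tau$ is not in $L^p$, and (4.1) fails trivially.) In particular, the Lorentz norm in (2.8) cannot be replaced by the $L^p$ norm.

The case $p=q=2$ of Theorem 3(i) applies to the uniform density. For a suitable $G$, the mean integrated squared error of $f_n$ is then unbounded, although $E\|f_n-f_\tau\|_2\to0$. Thus the norm in (4.1) cannot in general be replaced by its $p$th power.
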